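# The Lifetime of Meta-Posterior Consistency for Metastable Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adams and Mukherjee bounded the posterior distribution of the drift parameter of a metastable diffusion up to its exit time $\tau$ from a well, and conjectured that the concentration of the posterior is transient. We prove a non-asymptotic bound that holds simultaneously before and after the exit. It has the parametric contraction rate, exponential certainty, and an optimal leading term. For drifts that are Lipschitz in the parameter, it shows that concentration lasts for a time exponential in $\tau$. We also show that concentration can be lost: every smooth bounded well extends to a smooth, correctly specified model whose posterior converges almost surely to a prescribed wrong value. In a small noise example we find the time at which this happens. It matches our bound and is doubly exponential in the inverse temperature.

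## 1 Introduction

A metastable trajectory stays in one region for a long time and then leaves, possibly for good. A model fitted to the first part of the trajectory may be very accurate. It is less clear whether this accuracy survives as later observations are added.

Adams and Mukherjee [2] introduced *metaconsistency* to describe this situation. Their main result on diffusions [2, Theorem 4.2], an application of their general Theorem 3.1, concerns a process which agrees, until it exits a well at time $\tau$, with an ergodic process of spectral gap $\hat\gamma$. It bounds the posterior $\pi_t$ at each fixed time by

$$
\mathbb P_{\theta_0}\big[\pi_t(B_{\hat\epsilon_t}(\theta_0))<1-\hat\eta_t\big]\le \hat\eta_t+\mathbb P_{\theta_0}[\tau<t]. \tag{1.1}
$$

The contraction rate $\hat\epsilon_t$ is of order $t^{-\alpha/2}$ with $\alpha<1$, and the certainty rate $\hat\eta_t$ is at best of order $(\hat\gamma t)^{-1/4}$. The bound gives no information once an exit is likely. The authors conjecture that the convergence is transient, and suggest that stronger certainty bounds and nonparametric versions should exist.

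This paper addresses these three points. Its contributions are the following.

- **A sharp bound beyond the exit time** (Theorem 3.1). Let the drift be Lipschitz in $\theta\in\mathbb R^p$, and suppose the path has spent time $T$ in the well, where $T$ exceeds an explicit burn-in time. With probability $1-4e^{-u}$, at all later times $t$, the posterior gives mass $1-e^{-v}$ to a ball about $\theta_0$ whose radius is, to leading order,
$$
\frac{\sigma}{\hat s\sqrt T}\Big(\sqrt{2u}+\sqrt{2u+2v+p\log(t/T)}\Big). \tag{1.2}
$$
Here $\sigma$ is the noise amplitude and $\hat s$ measures the information in the well. At the radius used in (1.1), the certainty improves from $T^{-1/4}$ to $\exp(-cT^{1-\alpha})$, and the conclusion persists until time $T\exp(cT^{1-\alpha})$, whether or not the path exits after time $T$.
- **A nonparametric version** (Theorem 3.2).
- **Transience** (Theorem 4.1). Every smooth bounded well has an extension in which the posterior eventually converges to a wrong value. This does not happen on average over the prior (Proposition 4.1).
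- **Optimality** (Theorem 4.2). The expression (1.2) cannot be reduced by any constant factor, whatever the proportions of $u$, $v$ and $\log(t/T)$. In the example that shows this, concentration is lost at time $\exp\big((1+o(1))\tau/(p\sigma^2)\big)$.

Section 1.1 fixes notation and Section 1.2 reviews related work. Section 2 contains two martingale estimates, from which Section 3 derives the upper bounds. Section 4 treats transience and optimality.

### 1.1 Setup and notation

Let $\Theta$ be a separable metric space with a prior $\pi_0$, and write $B_r(\theta)$ for its open balls. Let $O\subset\mathbb R^d$ be open. We observe

$$
dX_t=V_\theta(X_t)\,dt+\sigma\,dW_t,\qquad X_0=x_0\in O. \tag{1.3}
$$

All drifts are continuous in $(\theta,x)$, bounded on bounded sets, and locally Lipschitz in $x$. We assume that (1.3) does not explode for any $\theta$. The true parameter is $\theta_0$, and $\mathbb P=\mathbb P_{\theta_0}$.

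Put $b_\theta=(V_\theta-V_{\theta_0})/\sigma$. By Girsanov's theorem, the likelihood, marginal likelihood and posterior are

$$
L_t(\theta)=\exp\Big(\int_0^tb_\theta(X_s)\cdot dW_s-\frac12\int_0^t|b_\theta(X_s)|^2ds\Big),\qquad
N_t(F)=\int_FL_t\,d\pi_0,\qquad \pi_t(F)=\frac{N_t(F)}{N_t(\Theta)}.
$$

We use jointly measurable versions that are continuous in $t$.

To count returns to the well, fix a closed set $O'\subset O$. Set $\tau_1^-=0$ and

$$
\tau_i^+=\inf\{t\ge\tau_i^-:X_t\notin O\},\qquad \tau_{i+1}^-=\inf\{t\ge\tau_i^+:X_t\in O'\}.
$$

The first exit time is $\tau=\tau_1^+$. Let $J_n=\bigcup_{i\le n}[\tau_i^-,\tau_i^+)$, and let $S_t^n$ be the Lebesgue measure of $J_n\cap[0,t]$. Thus $S^n_t$ is the time accumulated in the first $n$ visits, and $S_t^1=t\wedge\tau$.

We write $\mathcal E(M)$ for the stochastic exponential of $M$, set $\|P-P'\|_{TV}=\sup_F|P(F)-P'(F)|$, and define

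$$
\Psi(u,w)=\sqrt{2u}+\sqrt{2u+2w}.
$$

We often use *Ville's inequality*: a nonnegative continuous supermartingale $M$ satisfies $\mathbb P[\sup_tM_t\ge c]\le \mathbb E M_0/c$.

### 1.2 Literature and context

For ergodic diffusions, the rate $t^{-1/2}$ and tail bounds for Bayes estimators are classical [7, 9]. Finite-sample posterior bounds at a fixed sample size are developed in [15], and nonparametric rates for diffusions in [12, 14]. The closest general result is that of van der Meulen, van der Vaart and van Zanten [12]. It gives contraction in a random Hellinger distance without ergodicity, but it is asymptotic, concerns one observation time, and does not identify constants. We do not claim the fixed-time orders of contraction as new.

The logarithm in (1.2) has a precedent in adaptive linear regression. Lai and Wei [10] bounded the least squares error by $(\log\lambda_{\max}/\lambda_{\min})^{1/2}$, in terms of the extreme eigenvalues of the design, and showed that consistency can fail when this quantity does not vanish. Failure of least squares at exceptional parameters is studied in [13]. Du, Nair and Janson [5] proved a Bernstein–von Mises theorem for linear Gaussian models under the Lai–Wei condition, and noted that without it the posterior might charge a wrong point. Time-uniform confidence sets are constructed in [1, 8]. To our knowledge, the optimal time-uniform bound (1.2) on posterior mass in nonlinear models is new, as are the transience and lifetime results for metastable diffusions.

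Several ideas in the proofs are borrowed. Applying martingale arguments to powers of the marginal likelihood of small cells goes back to Walker [16]; see also [18]. The lower bound on $N_t(\Theta)$ is the usual Jensen argument [6]. Lemma 3.1 is a Feynman–Kac perturbation estimate in the spirit of [11], and the principle that mixing need only affect a burn-in time appears in [19]. Our counterexamples use the fact, central to Watanabe's theory [17], that degenerate zeros of the Kullback–Leibler divergence have larger marginal likelihood. Proposition 4.1 is a form of Doob's argument [4].

## 2 Time-uniform bounds on the marginal likelihood

### 2.1 Statement of main results

No ergodicity is used in this section. Fix $T>0$ and $n\ge1$, and define

$$
\Sigma=\inf\{t:S_t^n\ge T\},\qquad h(\theta)^2=\int_{J_n\cap[0,\Sigma]}|b_\theta(X_s)|^2\,ds.
$$

Statements about times $t\ge\Sigma$ are empty when $\Sigma=\infty$. The first result says that parameters rejected in the well keep a small marginal likelihood forever.

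**Proposition 2.1.** *Let $(C_j)$ be a countable partition of $\Theta$ into bounded Borel sets, and let $\theta_j\in\Theta$ satisfy*

$$
\sqrt T\,\sup_{x\in O}|b_\theta(x)-b_{\theta_j}(x)|\le\delta\qquad\text{for }\theta\in C_j. \tag{2.1}
$$

*Let $\epsilon\in(0,1/10]$ and $u>0$. Let $q_j\ge0$ and $Q\ge0$ be numbers with $\sum_je^{-\epsilon^2q_j^2/2}\le e^Q$, and put*

$$
q(w)=\frac{\Psi(u,w)+4\sqrt Q}{1-3\epsilon},\qquad \pi_{\max}=\sup_j\pi_0(C_j).
$$

*With probability at least $1-e^{-u}$, for all $t\ge\Sigma$ and $w\ge0$,*

$$
\sum_{j:\ q(w)\le q_j\le h(\theta_j)-\delta}N_t(C_j)\le\pi_{\max}\,e^{-w}.
$$

Such parameters can therefore regain posterior mass only through a decrease of $N_t(\Theta)$. The next result limits this decrease.

**Proposition 2.2.** *Let $F$ be a bounded Borel set with $\pi_0(F)>0$. Let $\zeta$ be a stopping time and $E$ a constant such that $\int_0^\zeta|b_\theta(X_s)|^2ds\le E$ for all $\theta\in F$. With probability at least $1-e^{-u}$,*

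$$
N_t(\Theta)\ge\pi_0(F)\exp\big(-E/2-\sqrt{2Eu}\big)\qquad\text{for all }t\le\zeta .
$$

### 2.2 Proofs of Propositions 2.1 & 2.2

We begin with a single cell.

**Lemma 2.1.** *Assume (2.1), fix $j$, and let $0<z\le q$. Outside an event of probability $e^{-z^2/2}$, the inequality $h(\theta_j)\ge q+\delta$ implies*

$$
N_t(C_j)\le\pi_0(C_j)\,e^{qz-q^2/2}\qquad\text{for all }t\ge\Sigma .
$$

*Proof.* We may assume $\pi_0(C_j)>0$. Put $Z_t=N_t(C_j)/\pi_0(C_j)$. Until $X$ leaves a given ball, $b_\theta(X_t)$ is bounded uniformly in $\theta\in C_j$. The stochastic Fubini theorem and localization therefore give $Z=\mathcal E(\int\bar b\cdot dW)$, where

$$
\bar b_t=\frac1{N_t(C_j)}\int_{C_j}b_\theta(X_t)L_t(\theta)\,\pi_0(d\theta).
$$

This is an average over $C_j$, so $|\bar b_t-b_{\theta_j}(X_t)|\le\delta/\sqrt T$ whenever $X_t\in O$. If $h(\theta_j)\ge q+\delta$ and $t\ge\Sigma$, the triangle inequality in $L^2(J_n\cap[0,\Sigma])$ gives $\int_0^t|\bar b_s|^2ds\ge q^2$.

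With $\beta=z/q\in(0,1]$ we have

$$
Z_t^\beta=\mathcal E\Big(\beta\int\bar b\cdot dW\Big)_t\exp\Big(-\frac{\beta(1-\beta)}2\int_0^t|\bar b_s|^2ds\Big).
$$

By Ville's inequality, the first factor stays below $e^{z^2/2}$ outside an event of probability $e^{-z^2/2}$. In that case $\log Z_t\le z^2/(2\beta)-(1-\beta)q^2/2=qz-q^2/2$. ∎

*Proof of Proposition 2.1.* Put $y_j=(2Q+\epsilon^2q_j^2)^{1/2}$ and $z_j=(2u+y_j^2)^{1/2}$, so that $\sum_je^{-y_j^2/2}\le1$. Apply Lemma 2.1 with $(q_j,z_j)$ to each $j$ for which $z_j\le q_j$. The exceptional events have total probability at most $e^{-u}$.

If $q_j\ge q(w)$, then

$$
q_j\ge\Psi(u,w)+4\sqrt Q+3\epsilon q_j\ge\Psi(u,w)+(1+\sqrt2)y_j\ge z_j+\sqrt{z_j^2+2w+y_j^2}.
$$

Hence $z_j\le q_j$ and $q_jz_j-q_j^2/2\le-w-y_j^2/2$. Each term of the sum in the proposition is thus at most $\pi_{\max}e^{-w}e^{-y_j^2/2}$, and we sum over $j$. ∎

*Proof of Proposition 2.2.* Let $\nu=\pi_0(\,\cdot\mid F)$ and $M_t=\int_0^t\big(\int b_\theta(X_s)\,\nu(d\theta)\big)\cdot dW_s$. Jensen's inequality and stochastic Fubini give $\langle M\rangle_\zeta\le E$ and

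$$
\log N_t(F)\ge\log\pi_0(F)+M_t-E/2\qquad\text{for }t\le\zeta .
$$

The case $E=0$ is trivial. Otherwise, Ville's inequality for $\mathcal E(-\sqrt{2u/E}\,M)$ shows that $\inf_{t\le\zeta}M_t\ge-\sqrt{2Eu}$ with probability at least $1-e^{-u}$. ∎

## 3 Metaconsistency beyond the exit time

### 3.1 Statement of main results

As in [2], we compare $X$ with a modified process for which the well is stable.

**Assumption 3.1.** There are drifts $\hat V_\theta$ equal to $V_\theta$ on $O$, a closed set $K\supset O$, and a probability measure $\mu$ with the following property. The diffusion with drift $\hat V_{\theta_0}$ does not explode, and its transition kernel satisfies

$$
t_*:=\int_0^\infty\sup_{x\in K}\|\hat P_s(x,\cdot)-\mu\|_{TV}\,ds<\infty .
$$

If $|\hat V_\theta-\hat V_{\theta_0}|$ is constant on $K$ for every $\theta$, no mixing is required. In that case we may take $t_*=0$ and any $\mu$ with $\mu(K)=1$.

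The information against $\theta$ gathered per unit of time in the well is

$$
\mathcal I(\theta)=\mu(f_\theta),\qquad f_\theta=\sigma^{-2}|\hat V_\theta-\hat V_{\theta_0}|^2\,1_K .
$$

**Assumption 3.2.** The Borel set $\Theta\subset\mathbb R^p$ contains the closed ball of radius $r_0$ about $\theta_0$, and:

1. For some $\ell_0,\hat s>0$ and all $\theta,\theta'$, we have $\sup_K|\hat V_\theta-\hat V_{\theta'}|\le\ell_0|\theta-\theta'|$ and $\sigma^2\mathcal I(\theta)\ge\hat s^2|\theta-\theta_0|^2$.
2. The prior has a density which is at most $\overline\pi$ on $\Theta$ and at least $\underline\pi>0$ on $B_{r_0}(\theta_0)$.
3. Either $\Theta\subset B_R(\theta_0)$ for some $R$, or $\hat V_\theta$ is affine in $\theta$ on $K$.

The dynamics outside the well enter only through the clock

$$
A_t=\ell_0^{-2}\int_0^t\ell(X_s)^2\,ds\in[t,\infty],\qquad
\ell(x)=\ell_0\vee\sup_{0<|\theta-\theta_0|\le r_0}\frac{|V_\theta(x)-V_{\theta_0}(x)|}{|\theta-\theta_0|}.
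$$

We always have $A_t=t$ for $t\le\tau$. If the drift is $\ell_0$-Lipschitz in $\theta$ on all of $\mathbb R^d$, then $A_t=t$ for all $t$.

Fix $\epsilon\in(0,1/10]$ and put

$$
\kappa=\ell_0/\hat s\ge1,\qquad m=p\log(8\kappa/\epsilon)+\log(\overline\pi/\underline\pi).
$$

Let $H_T=p\log(1+2R\ell_0\sqrt T/\sigma)$ in the bounded case and $H_T=p\log(1+8\kappa/\epsilon)$ in the affine case. For $u>0$ and $n\ge1$, call $(T,u,n)$ *admissible* if

$$
T\ge\frac{p\sigma^2}{\ell_0^2r_0^2}\qquad\text{and}\qquad T\ge\frac{64\kappa^2t_*}{\epsilon^2}\,(u+n+H_T). \tag{3.1}
$$

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $(T,u,n)$ be admissible. With probability at least $1-4e^{-u}$, for all $v\ge0$ and all $t$ with $S_t^n\ge T$,*

$$
\pi_t\Big(\theta:\ \sqrt{T\mathcal I(\theta)}>(1+6\epsilon)\Big[\sqrt{2u}+\sqrt{2u+2v+p\log(A_t/T)}+8\sqrt m\Big]\Big)\le e^{-v}. \tag{3.2}
$$

Since $\sqrt{T\mathcal I(\theta)}\ge\hat s\sqrt T|\theta-\theta_0|/\sigma$, this gives (1.2). The mixing time appears only in the burn-in condition (3.1). The first corollary puts the result in the form (1.1).

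**Corollary 3.1.** *Under the same assumptions, take $\epsilon=1/10$, $\varrho>0$ and $u=\hat s^2\varrho^2T/(100\sigma^2)$. If $u\ge10m$ and $(T,u,1)$ is admissible, then*

$$
\mathbb P\Big[\tau\ge T,\ \text{and }\pi_t(B_\varrho(\theta_0))<1-e^{-u}\text{ for some }t\ge T\text{ with }A_t\le Te^{u/p}\Big]\le4e^{-u}.
$$

*In particular, with no further condition on the drift outside $O$,*

$$
\mathbb P\big[\pi_T(B_\varrho(\theta_0))<1-e^{-u}\big]\le4e^{-u}+\mathbb P[\tau<T].
$$

For $\varrho\asymp T^{-\alpha/2}$ with $\alpha\in(0,1)$ we have $u\asymp T^{1-\alpha}$, and the hypotheses hold for all large $T$. The endpoint $\alpha=1$ is also allowed, with a sufficiently large constant in $\varrho$.

The second corollary replaces $T$ by the time actually spent in the well.

**Corollary 3.2.** *Under the same assumptions, let $(T,u+2\log(1/\epsilon),2)$ be admissible. With probability at least $1-7e^{-u}$, the following holds for all $v\ge0$ and all $t,n$ with $S:=S_t^n\ge nT$. Inequality (3.2) is valid with $T$ replaced by $S/(1+\epsilon)$ and $u$ replaced by $u+2\log\big(1+2\epsilon^{-1}\log(S/T)\big)$.*

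Suppose $A_t=t$. The radius is then of order $\big((1+\log\log S+\log(t/S))/S\big)^{1/2}$. If the path never returns, then $S=\tau$ after the exit, and the radius stays small while $\log t\ll\tau$. If visits last at least $T$ on average and fill a fixed fraction of the time, the radius is of order $(\log\log t/t)^{1/2}$. The spectral gap of the full process does not appear in either bound.

**Remark 3.1.** The uniform ergodicity assumed in [2], with bound $\hat ke^{-\hat\gamma t}$, gives Assumption 3.1 with $K=\mathbb R^d$ and $t_*\le\hat k/\hat\gamma$. The smoothness assumed there gives the Lipschitz bound. By Jensen's inequality, the non-degeneracy condition there gives a quadratic lower bound on $\mathcal I$ near $\theta_0$.

We require that lower bound on all of $\Theta$, and we add conditions 2 and 3. Some global condition is necessary, since no data can separate two parameters with the same drift. On the other hand, we do not need differentiability, $d\ge p$, a random prior, or an almost sure lower bound on the normalizing constant.

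The nonparametric version needs no identifiability.

**Theorem 3.2.** *Let Assumption 3.1 hold with $K=\overline O$, and let the metric on $\Theta$ be $\sup_{\mathbb R^d}|V_\theta-V_{\theta'}|$. Suppose there are $a,c>0$ such that, for every $\eta\in(0,1]$, the space $\Theta$ is covered by at most $\exp(c\eta^{-a})$ balls of radius $\eta$, and $\pi_0(B_\eta(\theta_0))\ge\exp(-c\eta^{-a})$.*

*There is a constant $C=C(a,c,\sigma,t_*,\operatorname{diam}\Theta)$ with the following property. For $T\ge1$, $n\ge1$ and $u>0$, with probability at least $1-4e^{-u}$,*

$$
\pi_t\big(\theta:\ T\mathcal I(\theta)>C(t^{a/(2+a)}+u+v+n)\big)\le e^{-v}\qquad\text{whenever }S_t^n\ge T,\ v\ge0 .
$$

At $t=T$ this is the usual rate $T^{-1/(2+a)}$ for $\mathcal I^{1/2}$. The bound remains informative for $t=o(T^{1+2/a})$.

### 3.2 Proofs of Theorems 3.1 & 3.2

Write $D(\theta)=\sqrt{T\mathcal I(\theta)}$. We first compare $h$ with $D$.

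**Lemma 3.1.** *Let Assumption 3.1 hold, let $f_\theta$ be bounded, and let $\epsilon\in(0,1/2]$. With probability at least $1-e^{-u}$, either $\Sigma=\infty$ or*

$$
h(\theta)^2\ge(1-\epsilon)D(\theta)^2-8\epsilon^{-1}t_*\|f_\theta\|_\infty(u+n).
$$

*Proof.* Write $f=f_\theta$. In the constant case of Assumption 3.1, or if $f=0$, we have $h(\theta)=D(\theta)$ on $\{\Sigma<\infty\}$. We exclude these cases.

For bounded Borel $g$ and $x\in K$, put $Gg(x)=\int_0^\infty(\hat P_sg(x)-\mu(g))\,ds$. Then $|Gg|\le2t_*\|g\|_\infty$. The noise is nondegenerate, so $\hat P_s$ is strong Feller, and $Gg$ is continuous by dominated convergence.

For any starting point in $O$, the process

$$
Gg(X_{t\wedge\tau})+\int_0^{t\wedge\tau}(g(X_s)-\mu(g))\,ds \tag{3.3}
$$

is a martingale. To see this, we may replace $X$ by the modified diffusion $\hat X$, which has the same law up to $\tau$. Condition $\int_0^{t'}(g(\hat X_s)-\mu(g))\,ds$ on the past at time $t\wedge\tau$ and let $t'\to\infty$. Since $\hat X_{t\wedge\tau}\in K$, these martingales converge boundedly to (3.3).

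Let $\beta=\epsilon/(8t_*\|f\|_\infty)$. The map $\phi\mapsto G(\beta f\phi)$ has norm at most $\epsilon/4$ on $C_b(K)$, where $f\phi$ is extended by zero. Hence the equation $\phi=1-G(\beta f\phi)$ has a solution with $|\phi-1|\le\epsilon/3$, and so $\inf\phi\ge(1-\epsilon)\sup\phi$.

By (3.3) and the strong Markov property, $\phi(X_t)$ has drift $\beta f\phi-\mu(\beta f\phi)$ during each visit. The number $\Lambda=(1-\epsilon)\beta\mu(f)$ satisfies $\Lambda\phi\le\mu(\beta f\phi)$. The product rule now shows that

$$
Y_t=\exp\Big(\int_{J_n\cap[0,t]}(\Lambda-\beta f(X_s))\,ds\Big)\prod_{i\le n:\ \tau_i^-\le t}\frac{\phi(X_{t\wedge\tau_i^+})}{\phi(X_{\tau_i^-})}
$$

is a nonnegative continuous supermartingale with $Y_0=1$. The product is at least $(1-\epsilon)^n\ge e^{-n}$. By Ville's inequality, with probability at least $1-e^{-u}$ we have $\Lambda T-\beta h(\theta)^2\le u+n$ on $\{\Sigma<\infty\}$. Dividing by $\beta$ gives the claim. ∎

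*Proof of Theorem 3.1.* Put $\rho=\sigma\sqrt p/(\ell_0\sqrt T)$, which is at most $r_0$ by (3.1). Take a maximal $\rho$-separated set $(\theta_j)$ in $\Theta$ and a Borel partition with $C_j\subset B_\rho(\theta_j)$. Then (2.1) holds with $\delta=\sqrt p$, and $|D(\theta)-D(\theta_j)|\le\sqrt p$ on $C_j$. Define

$$
q_j=\big((1-\epsilon)D(\theta_j)-\sqrt p\big)_+ .
$$

*Step 1: entropy.* Let $\xi_j=(\theta_j-\theta_0)/\rho$. The balls $B_{1/2}(\xi_j)$ in $\mathbb R^p$ are disjoint, and each contains a cube of volume $p^{-p/2}$. Since $D(\theta_j)\ge\sqrt p\,|\xi_j|/\kappa$, every $\xi\in B_{1/2}(\xi_j)$ satisfies $\sqrt p\,|\xi|/(2\kappa)\le q_j+2\sqrt p$. Thus $q_j^2/2\ge p|\xi|^2/(16\kappa^2)-2p$, and

$$
\sum_je^{-\epsilon^2q_j^2/2}\le e^{2\epsilon^2p}p^{p/2}\int_{\mathbb R^p}e^{-\epsilon^2p|\xi|^2/(16\kappa^2)}d\xi=\Big(\frac{4\sqrt\pi\,e^{2\epsilon^2}\kappa}{\epsilon}\Big)^p\le\Big(\frac{8\kappa}\epsilon\Big)^p .
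$$

So Proposition 2.1 applies with $Q=p\log(8\kappa/\epsilon)$. Note that $4p\le Q\le m$.

*Step 2: information.* We claim that, outside an event of probability $e^{-u}$, on $\{\Sigma<\infty\}$,

$$
h(\theta_j)\ge(1-\epsilon)D(\theta_j)\qquad\text{for all }j. \tag{3.4}
$$

Assumption 3.2 gives $\|f_\theta\|_\infty\le\kappa^2\mathcal I(\theta)$. Apply Lemma 3.1 with $\epsilon/2$ and $u+H_T$ in place of $\epsilon$ and $u$. By (3.1), for each fixed $\theta$,

$$
h(\theta)^2\ge(1-3\epsilon/4)D(\theta)^2\ge(1-\epsilon/2)^2D(\theta)^2 \tag{3.5}
$$

outside an event of probability $e^{-u-H_T}$. In the bounded case there are at most $(1+2R/\rho)^p\le e^{H_T}$ points $\theta_j$, and (3.4) follows.

In the affine case, apply (3.5) on an $\epsilon r_0/(4\kappa)$-net of the sphere $|\theta-\theta_0|=r_0$ with at most $e^{H_T}$ points. Moving from a point $\theta$ of the sphere to the nearest net point changes $h$ and $D$ by at most $\epsilon D(\theta)/4$ each. Hence $h\ge(1-\epsilon)D$ on the sphere. Both sides are homogeneous in $\theta-\theta_0$, so (3.4) holds.

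*Step 3: the denominator.* For integers $k\ge0$, let $\zeta_k=\inf\{t:A_t>e^kT\}$ and $u_k=u+2\log(k+1)$. The clock is left-continuous, so $A_{\zeta_k}\le e^kT$. Proposition 2.2 therefore applies at level $u_k$ with $\zeta=\zeta_k$, $F=B_{\rho e^{-k/2}}(\theta_0)$ and $E=p$. The exceptional events have total probability at most $2e^{-u}$.

Let $t\ge\Sigma$. We may assume that $\lambda=\log(A_t/T)\ge0$ is finite. Take $k=\lceil\lambda\rceil$, so that $t\le\zeta_k$. Since $\pi_{\max}/\pi_0(F)\le e^{kp/2}\,\overline\pi/\underline\pi$, we obtain

$$
\frac{\pi_{\max}e^{-w}}{N_t(\Theta)}\le e^{-v}\qquad\text{for}\qquad w=v+\log(\overline\pi/\underline\pi)+\frac{p\lambda}2+p+\sqrt{2pu_k}. \tag{3.6}
$$

*Step 4: conclusion.* Discard the exceptional events of Proposition 2.1 and of Steps 2 and 3, which have total probability at most $4e^{-u}$. Put $r=(q(w)+2\sqrt p)/(1-\epsilon)$. If $\theta\in C_j$ and $D(\theta)>r$, then $q_j\ge q(w)>0$, and (3.4) gives $q_j\le h(\theta_j)-\sqrt p$. Proposition 2.1 and (3.6) yield $\pi_t(D>r)\le e^{-v}$.

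It remains to bound $r$. Let $\Gamma=(2u+2v+p\lambda)^{1/2}$. Then $2u_k\le2u+4\log(\lambda+2)\le2\Gamma^2+3$, and so

$$
2u+2w\le(\Gamma+\sqrt{2p})^2+2\sqrt{3p}+2\log(\overline\pi/\underline\pi)\le(\Gamma+\sqrt{2p})^2+2m .
$$

Using $p\le m/4$ and $(1+6\epsilon)(1-\epsilon)(1-3\epsilon)\ge1$, we get

$$
r\le\frac{\sqrt{2u}+\Gamma+\sqrt{2p}+\sqrt{2m}+4\sqrt m+2\sqrt p}{(1-\epsilon)(1-3\epsilon)}\le(1+6\epsilon)\big(\sqrt{2u}+\Gamma+8\sqrt m\big).\qquad∎
$$

*Proof of Corollary 3.1.* Take $n=1$ and $v=u$. When $A_t\le Te^{u/p}$, the threshold in (3.2) is at most $1.6(\sqrt2+\sqrt5+8/\sqrt{10})\sqrt u<10\sqrt u$. Outside $B_\varrho(\theta_0)$ we have $D\ge10\sqrt u$. For the second claim, note that $A_T=T$ on $\{\tau\ge T\}$. ∎

*Proof of Corollary 3.2.* Put $T_k=(1+\epsilon)^kT$, $u_k=u+2\log(k+1)$ and $n_k=\lfloor2(1+\epsilon)^k\rfloor$. We have $H_{T_k}\le(1+\epsilon)^kH_T$ and

$$
\log(k+1)\le\log(1/\epsilon)+\epsilon k\le(1+\epsilon)^k\log(1/\epsilon).
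$$

Hence every $(T_k,u_k,n_k)$ is admissible. Apply Theorem 3.1 to all of them, at a total cost of at most $7e^{-u}$.

Given $S=S_t^n\ge nT$, choose $k$ with $T_k\le S<T_{k+1}$. Then $n\le n_k$, so $S_t^{n_k}\ge T_k$, and (3.2) holds with $(T_k,u_k)$. Also $S/(1+\epsilon)<T_k$ and $k\le2\epsilon^{-1}\log(S/T)$. Decreasing $T$ or increasing $u$ only shrinks the set in (3.2), so the claim follows. ∎

*Proof of Theorem 3.2.* Put $\eta_T=T^{-1/(2+a)}$ and $Q=cT^{a/(2+a)}$. Partition $\Theta$ into at most $e^Q$ cells $C_j\subset B_{\eta_T}(\theta_j)$. Then (2.1) holds with $\delta^2=T^{a/(2+a)}/\sigma^2$, and $|D-D(\theta_j)|\le\delta$ on $C_j$.

Apply Lemma 3.1 with $\epsilon=1/2$ at level $u+Q$. Outside an event of probability $e^{-u}$, on $\{\Sigma<\infty\}$,

$$
h(\theta_j)\ge D(\theta_j)/2-C_1\sqrt{u+Q+n}\qquad\text{for all }j.
$$

Use Proposition 2.1 with $\epsilon=1/10$ and $q_j=(D(\theta_j)/2-C_1\sqrt{u+Q+n}-\delta)_+$. Outside a further event of probability $e^{-u}$, it gives

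$$
N_t\big(D^2>C_2(T^{a/(2+a)}+u+w+n)\big)\le e^{-w}\qquad\text{for all }t\ge\Sigma,\ w\ge0 .
$$

Next apply Proposition 2.2 for each $k\ge0$, with $\zeta=e^kT$ and $F=B_{\eta_\zeta}(\theta_0)$, at level $u+2\log(k+1)$. Outside an event of probability $2e^{-u}$, the choice $k=\lceil\log(t/T)\rceil$ gives $-\log N_t(\Theta)\le C_3(t^{a/(2+a)}+u)$ for all $t\ge T$. Taking $w=v+C_3(t^{a/(2+a)}+u)$ completes the proof. ∎

### 3.3 Learning a diffusion in a double well

Consider the potential $x^4-\theta x^2$ from [2], so that $V_\theta(x)=-4x^3+2\theta x$. Take $\theta_0=4$, a Gaussian prior on $\mathbb R$, $O=(\sqrt2-\frac12,\sqrt2+\frac12)$ and $K=\overline O$. Choose $\hat U$ equal to $x^4-4x^2$ on $K$ with $\hat U''\ge2$. Let $\hat V_\theta=-\hat U'+2(\theta-4)x$ and $\mu\propto e^{-2\hat U/\sigma^2}$.

A synchronous coupling, followed by the Girsanov theorem and Pinsker's inequality on the last unit of time, gives

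$$
\|\hat P_s(x,\cdot)-\hat P_s(x',\cdot)\|_{TV}\le\frac{e^{-2(s-1)}|x-x'|}{2\sigma}\qquad\text{for }s\ge1.
$$

Thus $t_*=O(\log(1/\sigma))$ as $\sigma\to0$. The model is affine, with $\ell_0=2\sqrt2+1$ and $\hat s=(2\sqrt2-1)\mu(K)^{1/2}$. For fixed $\epsilon$, $u$ and $n$, the bound (3.2) therefore applies after a time of order $\log(1/\sigma)$ in the well. It continues to apply through all later transitions, with $A_t\le t+\int_0^tX_s^2\,ds$.

## 4 Transience and optimality

### 4.1 Statement of main results

The growth of the radius in (3.2) reflects a real loss of concentration, which can follow any smooth dynamics in a bounded well.

**Theorem 4.1.** *Let $O$ be bounded, let $\Theta\subset\mathbb R^p$ be a closed ball, and let the prior density be bounded above and away from zero. Let $\hat V$ be smooth on $\mathbb R^p\times\mathbb R^d$, and fix $\theta_1\in\Theta\setminus\{\theta_0\}$. There is a smooth drift $V$, equal to $\hat V$ on $O$ and bounded together with each of its derivatives on $\Theta\times\mathbb R^d$, such that for every $\sigma>0$,*

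$$
\pi_t\to\delta_{\theta_1}\quad\text{weakly as }t\to\infty,\qquad\mathbb P_{\theta_0}\text{-almost surely}.
$$

To locate the time at which concentration is lost, we use an explicit model. Let $X=(Y,Z)\in\mathbb R\times\mathbb R^p$ start at $0$. Let $\Theta=\{|\theta|\le2\}$ carry the uniform prior, and let $\theta_0=0$. For $\varrho\in(0,1]$, consider

$$
\begin{aligned}
dY_t&=-U'(Y_t)\,dt+\sigma\,dW_t^Y,\\
dZ_t&=\big(-Z_t+\chi_0(Y_t)\,\theta+\chi_1(Y_t)\,\varrho\,g(\theta/\varrho)\big)\,dt+\sigma\,dW_t^Z .
\end{aligned} \tag{4.1}
$$

The ingredients are as follows.

- The potential $U$ is smooth and even, with $U'>0$ on $(0,1)$, $U'<0$ on $(1,\infty)$, and $U'=-1$ on $[3/2,\infty)$. Its barrier is $\Delta=U(1)-U(0)$.
- The cutoffs are smooth with values in $[0,1]$. We take $\chi_0=1$ on $[-2,2]$ and $\chi_0=0$ outside $[-3,3]$, while $\chi_1=0$ on $[-3,3]$ and $\chi_1=1$ outside $[-4,4]$.
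- With $e_1$ the first basis vector, $g(\xi)=c_0\,\xi\exp(-|\xi-e_1|^{-2})$ and $g(e_1)=0$. The constant $c_0\in(0,1]$ is chosen so that $g$ is $1$-Lipschitz.

Take $O=(-2,2)\times\mathbb R^p$, $K=\overline O$ and $\hat V=V$. Then Assumptions 3.1 and 3.2 hold with $t_*=0$, $\ell_0=\hat s=1$, $\mathcal I(\theta)=|\theta|^2/\sigma^2$ and $A_t=t$.

**Theorem 4.2.** *Fix $\eta\in(0,1/2)$ and let $\sigma\to0$ in (4.1).*

*(i) Let $\varrho=1$. With probability tending to one, $|\sigma^2\log\tau-2\Delta|\le\eta$ and*

$$
\begin{aligned}
\pi_t(B_\eta(0))&\ge1-\eta&&\text{for all }1\le t\le\exp\big((1-\eta)\tau/(p\sigma^2)\big),\\
\pi_t(B_\eta(e_1))&\ge1-\eta&&\text{for all }t\ge\exp\big((1+\eta)\tau/(p\sigma^2)\big).
\end{aligned}
$$

*(ii) There are times $T=T_\sigma\ge e^{\Delta/\sigma^2}$ with the following property. Let $r=r_\sigma\le\sqrt T/\sigma$ satisfy $r^2/\log(1/\sigma)\to\infty$, and take $\varrho=\sigma r/\sqrt T$. Fix $u_0,v_0,\lambda_0>0$ with*

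$$
\Psi_0:=\sqrt{2u_0}+\sqrt{2u_0+2v_0+p\lambda_0}>1,
$$

*and put $u=u_0r^2$, $v=v_0r^2$ and $t=Te^{\lambda_0r^2}$. Then*

$$
e^{u}\,\mathbb P\Big[\tau\ge T,\ \pi_t\big(\sqrt{T\mathcal I}>(1-\eta)r\big)>e^{-v}\Big]\longrightarrow\infty .
$$

In part (ii), the threshold of Theorem 3.1 is $(1+6\epsilon)\Psi_0r+O(1)$. We can take $\Psi_0$ arbitrarily close to $1$ while keeping any prescribed ratios $u_0:v_0:\lambda_0$. So in none of these regimes can the factor $1+6\epsilon$ be replaced by a constant smaller than $1$.

Part (i) says that the time $t^\dagger$ at which concentration is lost satisfies $\sigma^2\log\log t^\dagger\to2\Delta$ in probability. The exit time satisfies the same law with one logarithm.

The last result shows that transience is exceptional with respect to the prior. Its proof uses nothing specific to diffusions.

**Proposition 4.1.** *Let $\mathbb Q$ be the joint law of $\vartheta\sim\pi_0$ and $X\sim\mathbb P_\vartheta$. If $\mathbb Q[\tau\ge T,\ \pi_T(B_\varrho(\vartheta))\le1/2]\le\eta$, then*

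$$
\mathbb Q\Big[\tau\ge T,\ \inf_{t\ge T}\pi_t(B_{4\varrho}(\vartheta))<1-\sqrt\eta\Big]\le\eta+\sqrt\eta .
$$

### 4.2 Proofs of Theorems 4.1 & 4.2 and Proposition 4.1

*Proof of Theorem 4.1.* Take a smooth compactly supported $\chi$ equal to $1$ on $O$, and put

$$
\psi(\theta)=|\theta-\theta_0|^2|\theta-\theta_1|^4,\qquad V_\theta=\chi\hat V_\theta+(1-\chi)(1+\psi(\theta))\,e_1 .
$$

Choose $R$ with $\operatorname{supp}\chi\subset\{x_1\le R\}$. The true drift is bounded and equals $e_1$ outside $\operatorname{supp}\chi$. By Girsanov's theorem, a path started in $\operatorname{supp}\chi$ lies in $\{x_1\ge R+1\}$ at time $1$ with probability bounded below. From there it avoids $\{x_1\le R\}$ forever with probability at least $1-e^{-2/\sigma^2}$. By the strong Markov property, $X$ almost surely has a last visit to $\operatorname{supp}\chi$.

Let $W^1$ be the first coordinate of $W$. By Kolmogorov's criterion, the field

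$$
\log L_t(\theta)-\psi(\theta)W_t^1/\sigma+t\psi(\theta)^2/(2\sigma^2)
$$

has a version continuous in $(t,\theta)$. It is constant in $t$ after the last visit, and is therefore almost surely bounded.

Moreover $|\psi W_t^1/\sigma|\le t\psi^2/(4\sigma^2)+(W_t^1)^2/t$, and $(W_t^1)^2/t=O(\log\log t)$ almost surely. Hence, for Borel $F\subset\Theta$,

$$
t^{-o(1)}\int_Fe^{-t\psi^2/\sigma^2}d\theta\le N_t(F)\le t^{o(1)}\int_Fe^{-t\psi^2/(4\sigma^2)}d\theta .
$$

Let $F$ be a neighbourhood of $\theta_1$. Since $\psi^2\le C|\theta-\theta_1|^8$, we have $N_t(F)\ge t^{-p/8-o(1)}$. Since $\psi^2\ge c|\theta-\theta_0|^4$ outside $F$, we have $N_t(F^c)\le t^{-p/4+o(1)}$. Thus $\pi_t(F)\to1$. ∎

Theorem 4.2 requires two lemmas about the model (4.1).

**Lemma 4.1.** *As $\sigma\to0$, $\sigma^2\log\tau\to2\Delta$ in probability. Conditionally on the past at time $\tau$, the event*

$$
\Omega_0=\{|Y_s|\ge4\text{ for all }s\ge\tau+3\}
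$$

*has probability at least $1-e^{-1/(8\sigma^2)}$.*

*Proof.* For $y<1$, let $\tau'$ be the exit time of $Y$ from $(-y,y)$. The Freidlin–Wentzell exit theorem [3, Theorem 5.7.11] gives $\sigma^2\log\tau'\to2(U(y)-U(0))$ in probability. Letting $y\uparrow1$ proves the lower bound on $\tau$. The upper bound follows from Markov's inequality and

$$
\mathbb E\tau=\frac2{\sigma^2}\int_0^2\!\!\int_0^ye^{2(U(y)-U(y'))/\sigma^2}\,dy'\,dy\le\frac4{\sigma^2}e^{2\Delta/\sigma^2}.
$$

For the second claim, assume by symmetry that $Y_\tau=2$. With probability $1-e^{-1/(8\sigma^2)}$ we have $\sigma(W^Y_{\tau+s}-W^Y_\tau)\ge-(1+s)/4$ for all $s\ge0$. On this event $Y_{\tau+s}\ge7/4+3s/4$ for all $s\ge0$. ∎

For $i=0,1$, define

$$
a_i=\frac{\varrho^2}{\sigma^2}\int_0^t\chi_i(Y_s)^2ds,\qquad G_i=\frac{\varrho}{\sigma\sqrt{a_i}}\int_0^t\chi_i(Y_s)\,dW_s^Z,
$$

where we suppress the dependence on $t$ and consider only times with $a_i>0$. Since $\chi_0\chi_1=0$, the vectors $G_0$ and $G_1$ are independent standard Gaussians conditionally on $Y$. In the variable $\xi=\theta/\varrho$,

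$$
\log L_t=\sqrt{a_0}\,\xi\cdot G_0-\frac{a_0}2|\xi|^2+\sqrt{a_1}\,g(\xi)\cdot G_1-\frac{a_1}2|g(\xi)|^2 . \tag{4.2}
$$

On $\Omega_0$, for $t\ge\tau+3$, the quantities $a_0$ and $G_0$ no longer depend on $t$, and

$$
\tau\le\sigma^2a_0/\varrho^2\le\tau+3,\qquad t-\tau-3\le\sigma^2a_1/\varrho^2\le t . \tag{4.3}
$$

**Lemma 4.2.** *Let $F=\{\theta:|\theta/\varrho-e_1|<\eta\}$. There is $C=C(p,\eta,c_0)$ such that, whenever $1\le a_0\le a_1$,*

$$
\log\frac{\pi_t(F)}{\pi_t(F^c)}\ge\sqrt{a_0}\,e_1\cdot G_0-\frac{a_0}2+\frac p2\log a_1-C\Big(1+|G_0|+\frac{a_0}{a_1}|G_0|^2+|G_1|^2+\log(a_0+\log a_1)\Big).
$$

*Proof.* Outside $F$ we have $|g(\xi)|\ge c|\xi|$ with $c=c_0e^{-1/\eta^2}$. By (4.2),

$$
\log L_t\le\sqrt{a_0}\,\xi\cdot G_0+|G_1|^2-c^2a_1|\xi|^2/4
$$

there. Gaussian integration gives

$$
\int_{F^c}L_t\,d\xi\le Ca_1^{-p/2}\exp\Big(|G_1|^2+\frac{a_0|G_0|^2}{c^2a_1}\Big).
$$

Now let $\omega=\eta/(a_0+\log a_1)$. The ball $|\xi-e_1|<\omega$ lies in $F$, and on it $|g|\le2e^{-1/\omega^2}\le2/a_1$. Hence on this ball

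$$
\log L_t\ge\sqrt{a_0}\,e_1\cdot G_0-a_0/2-|G_0|-2|G_1|-3 .
$$

Its volume is a constant multiple of $\omega^p$. Dividing the two integrals proves the lemma. ∎

*Proof of Theorem 4.2(i).* By Lemma 4.1 we may work on $\Omega_0\cap\{\tau\ge e^{\Delta/\sigma^2}\}$. For small $\sigma$ and $t\ge\tau^2$, (4.3) gives $1\le a_0\le a_1$ and $a_1\ge t$. Conditionally on $Y$, the vector $\sqrt{a_1}\,G_1$ is a Brownian motion evaluated at time $a_1$. By the law of the iterated logarithm,

$$
|G_0|=O_{\mathbb P}(1),\qquad\sup_{t\ge\tau^2}\frac{|G_1|^2}{\log\log a_1}=O_{\mathbb P}(1). \tag{4.4}
$$

Apply Corollary 3.2 with $T=n=1$ and $u=v=1/\sigma$. With probability tending to one, for all $t\ge1$, the posterior gives mass at least $1-e^{-1/\sigma}$ to the ball about $0$ of radius

$$
(1+\epsilon)^{1/2}(1+6\epsilon)\,\sigma\sqrt{p\log(t/S)/S}+O(\sqrt\sigma),\qquad S=t\wedge\tau .
$$

For $t\le\tau^2$ we have $\log(t/S)\le S$, so this radius tends to zero uniformly. For $\tau^2\le t\le\exp((1-\eta)\tau/(p\sigma^2))$, it is at most $1-\eta/4$ when $\epsilon$ and then $\sigma$ are small.

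In the second range it remains to exclude the annulus $\eta\le|\theta|\le1-\eta/4$. There $|g|$ is bounded below, so (4.2) gives

$$
\log L_t\le|G_0|^2/2+|G_1|^2-ca_1
$$

for some $c>0$. On the ball $|\theta|\le a_1^{-1/2}$ it gives $\log L_t\ge-|G_0|-|G_1|-1$. The posterior mass of the annulus is therefore at most

$$
Ca_1^{p/2}\exp\big(|G_0|^2+2|G_1|^2-ca_1\big).
$$

By (4.4), this tends to zero in probability, uniformly in $t\ge\tau^2$. This proves the claim about $B_\eta(0)$.

Finally, let $t\ge\exp((1+\eta)\tau/(p\sigma^2))$. For small $\sigma$, (4.3) gives $a_0\le p\log a_1/(1+\eta/2)$. By Lemma 4.2 and (4.4), the log-odds of $B_\eta(e_1)$ are at least

$$
\frac{p\eta}{2(2+\eta)}\log a_1-O_{\mathbb P}(1)\sqrt{\log a_1}.
$$

This tends to infinity uniformly over these $t$. ∎

*Proof of Theorem 4.2(ii).* The interval $[e^{\Delta/\sigma^2},e^{3\Delta/\sigma^2}]$ is covered by $O(\sigma^{-3})$ intervals of the form $[T,(1+\sigma)T]$ with $T\ge e^{\Delta/\sigma^2}$. By Lemma 4.1, one of them contains $\tau$ with probability at least $c\sigma^3$. This defines $T_\sigma$, independently of $\varrho$.

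Since $\Psi_0>1$, we can choose $z\in(0,\sqrt{2u_0})$ with $z+\sqrt{z^2+2v_0+p\lambda_0}>1$. This implies

$$
z-\tfrac12+\tfrac12p\lambda_0>-v_0 . \tag{4.5}
$$

Consider the event

$$
\Omega_1=\Omega_0\cap\{T\le\tau\le(1+\sigma)T\}\cap\{|G_0-zre_1|\le1,\ |G_1|\le1\}.
$$

Conditioning on $Y$ gives $\mathbb P[\Omega_1]\ge c'\sigma^3e^{-(zr+1)^2/2}$. As $z^2/2<u_0$ and $\log(1/\sigma)=o(r^2)$, we have $e^u\,\mathbb P[\Omega_1]\to\infty$.

On $\Omega_1$, (4.3) gives $a_0=(1+o(1))r^2$ and $a_1=(1+o(1))r^2e^{\lambda_0r^2}$. Lemma 4.2 yields

$$
\log\frac{\pi_t(F)}{\pi_t(F^c)}\ge\Big(z-\frac12+\frac{p\lambda_0}2-o(1)\Big)r^2 .
$$

By (4.5), $\pi_t(F)>e^{-v}$ for small $\sigma$. On $F$ we have $\sqrt{T\mathcal I(\theta)}=r|\xi|>(1-\eta)r$, which completes the proof. ∎

*Proof of Proposition 4.1.* The set of $\theta$ with $\pi_T(B_\varrho(\theta))>1/2$ is open. Let $\hat\theta$ be its first element in a fixed dense sequence, or the first term of that sequence if the set is empty. Two balls of mass greater than $1/2$ must intersect. Hence the event

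$$
\Omega_2=\{\tau\ge T,\ \vartheta\notin B_{2\varrho}(\hat\theta)\}
$$

has $\mathbb Q$-probability at most $\eta$.

For $t\ge T$, the process $1_{\{\tau\ge T\}}\pi_t(B_{2\varrho}(\hat\theta)^c)$ is the conditional probability of $\Omega_2$ given the path up to time $t$. It is thus a martingale with mean at most $\eta$, and it ever exceeds $\sqrt\eta$ with probability at most $\sqrt\eta$. On $\{\tau\ge T\}\setminus\Omega_2$ we have $B_{2\varrho}(\hat\theta)\subset B_{4\varrho}(\vartheta)$, and the claim follows. ∎

## 5 Discussion

In a correctly specified Lipschitz model, leaving a metastable state does not erase what was learned there. Time $T$ in the well penalizes a wrong parameter by about $T\mathcal I(\theta)/2$ in log-likelihood. Apart from fluctuations, later data can return at most $\frac p2\log(t/T)$ of this penalty, and the model (4.1) shows that they can return all of it. This balance determines the lifetime of metaconsistency.

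We do not claim optimality of the burn-in condition (3.1), of the lower-order term $8\sqrt m$, or of the nonparametric horizon $T^{1+2/a}$. The leading term of (3.2) is optimal over the class of models considered, and a particular model may do better. All of our results assume that the model remains correct outside the well. Otherwise the marginal likelihood need not be a supermartingale, and the arguments of Section 2 do not apply.
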